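\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Convolution in place of symmetry: convexity of quantiles for sums of sufficiently many i.i.d.\ log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bZ$ be the sum of $N$ independent copies of a centered log-concave random vector, which need not be symmetric. It is shown that, once $N$ exceeds an absolute constant, every quantile of $|\langle\bl,\bZ\rangle|$ is a norm in $\bl$. The constant, which is not computed, is the same for all distributions, dimensions and probability levels. In particular, Proschan's peakedness inequality holds about the mean, at every tolerance and for weights of either sign, for gamma variables whose shape exceeds that constant. One-sided quantiles are shown to be convex above a universal level when $N\ge2$, although this fails for $N=1$. The best such level is $1/2+\Theta(N^{-1/2})$.
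\end{abstract}

\noindent\textbf{Keywords}: peakedness; majorization; gamma distribution; log-concavity; floating body; chance constraints.

\medskip
\noindent\textbf{MSC 2020}: Primary 60E15; secondary 52A20, 90C15

\section{Introduction and Main Result}

The error of a weighted average is usually judged by the probability that it stays within a given tolerance. For symmetric log-concave random variables (r.v's), the dependence of this probability on the weights is well understood. Proschan~\cite{proschan} proved that, for i.i.d.\ r.v's $X_i$ of this kind, $\Pr(|\sum\lambda_iX_i|\le t)$ is Schur-concave in $\bl=(\lambda_1,\dots,\lambda_n)$ for every $t>0$; see also~\cite{cpp}. A stronger fact comes from the theory of floating bodies. If $\bX$ is a symmetric log-concave random vector, then every quantile of $|\langle\bl,\bX\rangle|$ is a norm in $\bl$. This goes back to Meyer and Reisner~\cite{mr1,mr2} and, independently, to Ball; see~\cite{bobkov,lls}.

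For gamma r.v's, which are skewed, the known comparisons concern the tails. Following Bock et al.~\cite{bock} and Bakirov~\cite{bakirov}, Roosta-Khorasani and Sz\'ekely~\cite{rs} considered i.i.d.\ $X_i\sim Gamma(\alpha,1)$ and non-negative weights with sum one. By their theorem, $\Pr(\sum\lambda_iX_i<x)$ is Schur-concave for $x>\alpha+1/2$ and Schur-convex for $x<\alpha-1$. Some gap around the mean is unavoidable, since the distribution functions being compared must cross. Yu~\cite{yu} showed that they cross only once if $\alpha\ge1$, and Hallman~\cite{hallman} obtained tail comparisons for weights of either sign.

Two features of~\cite{rs} suggest a question. The width of the gap does not grow with $\alpha$, and in the application to trace estimation given there, $\alpha$ is proportional to a sample size. Can a \emph{bounded} sample size do the work of symmetry? That is, do the conclusions of Proschan and of Meyer and Reisner become exactly true, at all tolerances, after a fixed number of convolutions? The central limit theorem does not decide this, because for a fixed sample size it says nothing about far tails. We show that the answer is yes, for gamma laws and for all other log-concave laws.

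A random vector is called \emph{log-concave} if it has a log-concave density. Let $\bX$ be such a vector in $\R^n$ with $\E\bX=0$, and let $\bZ$ be the sum of $N$ independent copies of $\bX$. For $\bl\in\R^n$, $a<0<b$ and $0<p<1$, define
\[
P(\bl;a,b):=\Pr\big(a\le\langle\bl,\bZ\rangle\le b\big),\qquad
\|\bl\|_{(p)}:=\inf\{t>0: P(\bl;-t,t)\ge p\}.
\]
Recall that a function is \emph{quasi-concave} if its upper level sets are convex. We write $\bm\mu\prec_w\bl$ if, for every $k$, the $k$ largest entries of $\bm\mu$ have a sum not exceeding that of the $k$ largest entries of $\bl$. We write $\bm\mu\prec\bl$ if, in addition, the two totals agree; see~\cite{moa}.

\begin{theorem}\label{main}
There is an absolute integer $N_0$ with the following property. Let $\bX$ be any centered log-concave vector in any $\R^n$, let $R\ge1$, and let $N\ge N_0R^2$. Then $P(\bl;a,b)$ is jointly quasi-concave in $(\bl,a,b)$ on the convex set
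\[
\{(\bl,a,b):\ \bl\in\R^n,\ b>0,\ b/R\le-a\le Rb\}.
\]
In particular, if $N\ge N_0$, then $\|\cdot\|_{(p)}$ is a norm on $\R^n$ for every $p\in(0,1)$.
\end{theorem}

\begin{corollary}\label{gamma}
Let $X_i\sim Gamma(\alpha_i,\beta_i)$, $i=1,\dots,n$, be independent, with all shapes $\alpha_i\ge N_0$, and put $D(\bl):=|\sum_i\lambda_i(X_i-\E X_i)|$. Then every quantile of $D(\bl)$ is a norm in $\bl\in\R^n$. If the $X_i$ are also identically distributed and $\bm\mu\prec\bl$, then
\[
\Pr\big(D(\bm\mu)\le t\big)\ge\Pr\big(D(\bl)\le t\big),\qquad\forall t>0.
\]
For non-negative weights, $\bm\mu\prec_w\bl$ is enough.
\end{corollary}

Section~\ref{sec:ex} contains two applications. Section~\ref{sec:disc} compares the results with earlier work, shows that restrictions on $N$ and $R$ are needed, and treats one-sided quantiles, for which two summands already suffice. The proofs are in the Appendix.

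\section{Examples}\label{sec:ex}

\subsection{Matrix Trace Estimation}

Let $A$ be a real symmetric matrix, possibly indefinite, with decreasingly ordered eigenvalues $\bl(A)$. The Gaussian estimator of its trace is $\tr_L(A)=L^{-1}\sum_{j=1}^L\mathbf w_j^TA\mathbf w_j$, where the $\mathbf w_j$ are independent standard normal vectors. Its absolute error is distributed as $D(\bl(A))$, with $X_i\sim Gamma(L/2,L/2)$. Let $e_p(A)$ be the $p$-quantile of this error, and suppose that $L\ge2N_0$. Ky Fan's relation $\bl(A+B)\prec\bl(A)+\bl(B)$ and Corollary~\ref{gamma} give
\[
e_p(A+B)\le e_p(A)+e_p(B),\qquad 0<p<1.
\]
Thus the exact error bar at any confidence level is an orthogonally invariant matrix norm, whatever the size of the matrices. It follows that, for all $\varepsilon>0$ and $0<\delta<1$, the positive semi-definite matrices satisfying
\[
\Pr\big(|\tr_L(A)-\tr A|\le\varepsilon\tr A\big)\ge1-\delta
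\]
form a convex cone. Moreover, a spectrum that is larger in the majorization order gives a stochastically larger absolute error. The comparison of both tails in~\cite[Section 2.2]{rs} requires $L>2/\varepsilon$, whereas the condition here does not involve $\varepsilon$.

\subsection{Combining Measurements with Skewed Noise}

Suppose that $n$ sensors measure the same quantity in each of $N\ge N_0$ independent rounds. In every round the noise vector is a copy of a centered log-concave $\bX$, whose coordinates may be skewed and dependent. We average each sensor's readings and combine the averages with weights summing to one. The half-width of the symmetric interval with coverage $p$ is then $\|\bl\|_{(p)}/N$. By Theorem~\ref{main}, minimizing this exact width is a convex problem. If the sensors are exchangeable, the norm is permutation invariant, so equal weights are optimal for all $p$ simultaneously.

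\section{Discussions and Further Extensions}\label{sec:disc}

Theorem~\ref{main} compares with earlier work as follows.
\begin{itemize}
\item The results of~\cite{proschan,mr1,mr2,bobkov,lls} hold for $N=1$ but assume symmetry. The ``eventual convexity'' theorems of~\cite{vam} allow nonlinear constraints, but concern elliptical laws and high probability levels. We know of no earlier theorem giving convexity at all levels for a general class of skewed laws.
\item For Gaussian vectors and levels $p\ge1/2$, joint convexity in the weights and both endpoints is due to Lubin, Bienstock and Vielma~\cite{lbv}.
\item Unlike the comparisons in~\cite{bock,bakirov,rs,hallman}, Corollary~\ref{gamma} excludes no tolerance, and it gives convexity rather than only an ordering. It does not contain those results, which treat each tail separately and also cover small shapes.
\item We have not determined the best $N_0$, and the proof would give a large value. We show next that $N_0\ge3$.
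\end{itemize}

Let $f_{\bl}$ be the density of $\langle\bl,\bZ\rangle$. It is positive and continuous at $0$, so $\|\bl\|_{(p)}/p\to1/(2f_{\bl}(0))$ as $p\to0$. Hence we obtain a version without symmetry of Busemann's theorem on central sections~\cite{busemann}.

\begin{corollary}\label{bus}
If $\bX$ is centered and log-concave and $N\ge N_0$, then $\bl\mapsto1/f_{\bl}(0)$, extended by $0$ at the origin, is a norm.
\end{corollary}

Now take $N=n=2$, and let $\bX$ have independent centered standard exponential coordinates. For $\bl=(1,-h)$ with $0\le h<1$, the value $f_{\bl}(0)$ is the mean of $ye^{-y}$ at $y=2+h(Y-2)$, where $Y\sim Gamma(2,1)$. Therefore
\[
\frac1{f_{\bl}(0)}=\frac{e^{2-2h}(1+h)^3}{2(1+h-h^2)}=\frac{e^2}{2}\Big(1-\frac{h^3}{3}+O(h^4)\Big),
\]
which is not convex in $h$. So two summands are not enough in Theorem~\ref{main}.

They are enough for one-sided quantiles at high levels. Let $q_p(\bl)$ denote the $p$-quantile of $\langle\bl,\bZ\rangle$.

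\begin{theorem}\label{one}
There are absolute constants $\delta_0>0$ and $K$ such that, for every log-concave $\bX$ in any $\R^n$ and every $N\ge2$, the function $q_p$ is convex on $\R^n$ whenever
\[
\min\Big\{1-\delta_0,\ \frac12+\frac K{\sqrt N}\Big\}\le p<1 .
\]
\end{theorem}

At these levels, value-at-risk is subadditive over linear functions of $\bZ$. Equivalently, $q_p$ is a support function, so that every hyperplane cutting off mass $1-p$ touches the convex floating body of $\bZ$; see~\cite{nsw} for this notion.

The familiar example of a triangle~\cite{nsw} shows that no level works for $N=1$. For the uniform law on the triangle with vertices $(0,0)$ and $(1,\pm1)$, we have $q_p(1,h)=\sqrt{p(1-h^2)}$ for small $|h|$, and this is strictly concave.

The order $N^{-1/2}$ is also optimal, by the case $n=2$ of~\cite{bock}. Take the exponential vector $\bX$ above, any $N$, and $\bl=(1+h,1-h)$. Then $\langle\bl,\bZ\rangle=Y(1+hB)-2N$, where $Y\sim Gamma(2N,1)$ and $B$ is symmetric on $[-1,1]$ and independent of $Y$. Consequently
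\[
\frac{d^2}{dh^2}\Big|_{h=0}\Pr\big(Y(1+hB)\le y\big)=\E(B^2)\,y f_Y(y)\,(2N+1-y).
\]
For $0<y<2N+1$, this even function of $h$ has a strict local minimum at $0$. Hence $q_p$ is not convex for $p<\Pr(Y\le2N+1)$, and the latter probability exceeds $1/2$ by a quantity of order $N^{-1/2}$. Taking $a=-2N$ and $b=1/2$ in the same example shows that the conclusion of Theorem~\ref{main} fails for $R=4N$.

It remains open whether three summands always make $\|\cdot\|_{(p)}$ a norm.

\appendix
\section{Proof}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. The standard normal density is $\phi$. A vector is \emph{isotropic} if it has mean zero and identity covariance. We use four standard facts.
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave~\cite{prekopa}.
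\item[(F2)] A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$; see~\cite[Lemma 5.5]{lv}.
\item[(F3)] There are absolute $c_0,C_0>0$ such that every isotropic log-concave density $g$ on $\R^2$ satisfies $g(w)\ge c_0$ for $|w|\le c_0$, and $g(w)\le C_0e^{-c_0|w|}$ for all $w$; see~\cite[Theorem 5.14]{lv} and~\cite[Theorem 2]{ks}.
\item[(F4)] If $\xi$ has support $\R$ and the set $\{\tau:\E e^{\tau\xi}<\infty\}$ is open, then $\tau\mapsto\E\xi e^{\tau\xi}/\E e^{\tau\xi}$ maps this set increasingly onto $\R$; see~\cite[Chapters 8 and 9]{bn}. The set is open for log-concave $\xi$, since integrable log-concave functions decay exponentially.
\end{enumerate}

Convexity along a segment involves only two linear functions of $\bZ$, so all the work takes place in the plane. Call a log-concave vector \emph{regular} if its density is a strictly positive Schwartz function. For a planar vector $(S,U)$ with density $\rho$, let $f$ be the density of $S$, and put
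\[
m(x):=\E(U\mid S=x),\qquad v(x):=\Var(U\mid S=x).
\]
In the regular case these functions are smooth, and for $k\in\R$ we define
\[
\Psi_k:=(fv)'+2km'+k^2f'/f^2 .
\]
If $S=\sigma S^*$ and $U=\gamma S+\omega U^*$ with $\sigma,\omega>0$, direct substitution gives
\begin{equation}\label{inv}
\Psi_k(x)=2k\gamma+(\omega/\sigma)^2\,\Psi^*_{k\sigma/\omega}(x/\sigma).
\end{equation}

Lemma~\ref{deriv} reduces Theorem~\ref{main} to the inequality $\Psi_k(b)<\Psi_k(a)$; its formula for quantiles is known~\cite{gls}. We estimate $\Psi_k$ by exponential tilting, as in the saddlepoint method~\cite{daniels}, whose uniformity for log-concave densities was studied in~\cite{jensen}. The step that ties the two tails together is Lemma~\ref{tilt}(ii).

\begin{lemma}\label{deriv}
Let $(S,U)$ be regular, let $H(h)=\Pr(S+hU\le x+hd)$, and let $k=f(x)(m(x)-d)$. Then $H'(0)=-k$ and $H''(0)=\Psi_k(x)$. If $q(h)$ is the $p$-quantile of $S+hU$ and $x=q(0)$, then $q''(0)=-\Psi_0(x)/f(x)$.
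\end{lemma}

\begin{proof}
Differentiating $H(h)=\int\!\int_{-\infty}^{x-h(u-d)}\rho(y,u)\,dy\,du$ gives $H'(0)=-k$ and
\[
H''(0)=\partial_x\int(u-d)^2\rho(x,u)\,du=\big(fv+f(m-d)^2\big)'(x)=\Psi_k(x).
\]
For the last claim take $d=m(x)$, so that $k=0$, and write $q(h)=y(h)+hd$. Differentiating $\Pr(S+hU\le y(h)+hd)=p$ twice yields $y'(0)=0$ and $\Psi_0(x)+f(x)y''(0)=0$.
\end{proof}

\begin{lemma}\label{llt}
Let $(\xi,\eta)$ be isotropic and log-concave, with independent copies $(\xi_i,\eta_i)$, and let
\begin{equation}\label{sum}
(S,U)=N^{-1/2}\sum_{i=1}^N(\xi_i,\eta_i).
\end{equation}
If $N\ge C$, then on $[-1/2,1/2]$ the functions $f-\phi$, $m$ and $v-1$, together with their first two derivatives, are $O(N^{-1/2})$.
\end{lemma}

\begin{proof}
For $j=0,1,2$, put $\chi_j(y)=\E\eta^je^{iy\xi}$ and $M_j(x)=\int u^j\rho(x,u)\,du$. With each $\chi_j$ evaluated at $t/\sqrt N$, the Fourier transforms $\widehat M_j(t)=\E U^je^{itS}$ are
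\[
\widehat M_0=\chi_0^N,\qquad \widehat M_1=\sqrt N\chi_1\chi_0^{N-1},\qquad
\widehat M_2=\chi_2\chi_0^{N-1}+(N-1)\chi_1^2\chi_0^{N-2}.
\]
Third moments are bounded by (F3). Isotropy and Taylor's formula therefore give
\[
|\chi_0(y)-e^{-y^2/2}|\le C|y|^3,\qquad|\chi_1(y)|\le Cy^2,\qquad|\chi_2(y)-\chi_0(y)|\le C|y|.
\]

The density of $\xi$ is unimodal and at most $1$, so $|\chi_0(y)|\le2/|y|$. If $0<|y|<4$, choose $l$ with $4\le2^l|y|<8$. Iterating the inequality $1-|\chi_0(2y)|^2\le4(1-|\chi_0(y)|^2)$, valid for every characteristic function, we get $1-|\chi_0(y)|^2\ge\frac34\,4^{-l}\ge y^2/100$. Thus, for all $y$, both $|\chi_0(y)|$ and $e^{-y^2/2}$ are at most $(1+y^2/100)^{-1/2}$.

For $N\ge20$ we have $(1+t^2/(100N))^{-(N-2)/2}\le(1+t^2/2000)^{-9}$, and so
\[
|\widehat M_0-e^{-t^2/2}|+|\widehat M_1|+|\widehat M_2-\widehat M_0|\le\frac{C}{\sqrt N}\,\frac{1+t^4}{(1+t^2/2000)^{9}}.
\]
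By Fourier inversion, $M_0-\phi$, $M_1$ and $M_2-\phi$ are $O(N^{-1/2})$ on $\R$, together with two derivatives. The claim follows, since $f=M_0$, $m=M_1/M_0$ and $v=M_2/M_0-m^2$.
\end{proof}

Next let $(\xi,\eta)$ be regular and isotropic, with density $g$. For $\tau$ with $\E e^{\tau\xi}<\infty$, the \emph{tilted} density $g_\tau(w)\propto e^{\tau w_1}g(w)$ is again log-concave. Denote its mean by $z=(s,r)$, and set
\[
\sigma^2=\Var_\tau\xi,\qquad\gamma=\Cov_\tau(\xi,\eta)/\sigma^2,\qquad\omega^2=\Var_\tau(\eta-\gamma\xi).
\]
Since $ds/d\tau=\sigma^2$, the numbers $s$ and $\tau$ have the same sign.

\begin{lemma}\label{tilt}
\emph{(i)} For every tilt, $|\tau|\sigma\ge c\min(|s|,1)$.

\emph{(ii)} If two non-zero tilts $\tau_1,\tau_2$ satisfy $1/R\le|s_1/s_2|\le R$, then
\[
|\gamma_1-\gamma_2|\le CR\,\big(|\tau_1|\omega_1+|\tau_2|\omega_2\big).
\]
\end{lemma}

\begin{proof}
By (F3), for $|\tau|\le c_0/2$ the moments of order at most two of $g_\tau$ differ from those of $g$ by $O(|\tau|)$. Hence there is an absolute $\tau_0>0$ such that
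\begin{equation}\label{small}
|s|\le C|\tau|,\quad|\gamma|\le C|\tau|,\quad\sigma\ge\tfrac12,\quad\omega\ge\tfrac12\qquad\text{for }|\tau|\le\tau_0 .
\end{equation}
This proves (i) for such $\tau$. By $ds/d\tau=\sigma^2$, it also shows that $|\tau s|\ge\tau_0^2/4$ whenever $|\tau|\ge\tau_0$.

Suppose that $|\tau|\ge\tau_0$. Let $\ell$ be a non-constant affine function with $\ell(z)=0$, and let $d_\ell$ be its standard deviation under $g_\tau$. Applying (F3) to an isotropic affine image of $g_\tau$ gives $g_\tau(w)/g_\tau(z)\le Ce^{-c_0|\ell(w)|/d_\ell}$, that is,
\[
c_0|\ell(w)|/d_\ell\le C+\tau(s-w_1)+\log\big(g(z)/g(w)\big).
\]
The logarithm is at most $C$ if $g(w)\ge g(z)$, and by (F3) also if $|w|\le c_0$. Constants can be absorbed into $|\tau s|$. Therefore
\begin{equation}\label{key}
|\ell(w)|\le Cd_\ell\,|\tau|\,\big(|s|+|w_1|\big)\qquad\text{if }|w|\le c_0\text{ or }g(w)\ge g(z).
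\end{equation}
With $\ell(w)=w_1-s$, evaluated at $w=0$, this gives $|\tau|\sigma\ge c$, which completes (i).

From now on take $\ell(w)=w_2-r-\gamma(w_1-s)$, for which $d_\ell=\omega$. Since $c_0\gamma=\ell(0,0)-\ell(c_0,0)$, inequality~\eqref{key} gives
\begin{equation}\label{slope}
|\gamma|\le C(1+|s|)\,|\tau|\,\omega .
\end{equation}
By~\eqref{small}, this holds for $|\tau|\le\tau_0$ as well. If one of $|\tau_1|,|\tau_2|$ is at most $\tau_0$, then $|s_1|,|s_2|\le CR$, and (ii) follows from~\eqref{slope}.

If both exceed $\tau_0$, label the tilts so that their means satisfy $g(z_2)\ge g(z_1)$, and let $\ell_1,\ell_2$ be the corresponding affine functions. We have the identity
\[
(\gamma_2-\gamma_1)s_2=\ell_1(z_2)-\ell_1(0)+\ell_2(0).
\]
Inequality~\eqref{key} applies to each of the three terms, and gives
\[
|\gamma_2-\gamma_1|\,|s_2|\le C|\tau_1|\omega_1\big(2|s_1|+|s_2|\big)+C|\tau_2|\omega_2|s_2|.
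\]
Dividing by $|s_2|$ proves (ii).
\end{proof}

\begin{lemma}\label{psi}
There is an absolute $C_1$ such that the following holds for all $N\ge C_1$ and $k\in\R$, when $(S,U)$ is given by~\eqref{sum} with $(\xi,\eta)$ regular and isotropic.

\emph{(i)} $\Psi_k$ is strictly decreasing on $[-1/2,1/2]$.

\emph{(ii)} Let $|x|\ge C_1/\sqrt N$, and let $\tau$ be the tilt with $s=x/\sqrt N$, which exists by (F4). Then
\[
\sgn(x)\big(\Psi_k(x)-2k\gamma\big)\le-\tfrac12\sqrt N\,|\tau|\,E,\qquad E:=f(x)\omega^2+\frac{k^2}{f(x)}.
\]
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{llt}, on $[-1/2,1/2]$ we have
\begin{align*}
\Psi_k'&=(fv)''+2km''-k^2(1/f)''\\
&=-(1-x^2)\phi-k^2(1+x^2)/\phi+O\big((1+k^2)N^{-1/2}\big).
\end{align*}
This is negative for all $k$ once $N$ is large.

(ii) Under $g_\tau$, the vector
\[
(\tilde\xi,\tilde\eta)=\Big(\frac{\xi-s}{\sigma},\ \frac{\eta-r-\gamma(\xi-s)}{\omega}\Big)
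\]
is isotropic and log-concave. Let $\tilde f,\tilde m,\tilde v$ be the functions associated with its normalized sum~\eqref{sum}. Tilting all $N$ summands multiplies their joint density by a constant multiple of $e^{\sqrt N\tau S}$, and so does not change the conditional law of $U$ given $S$. With $T=\sqrt N\tau\sigma$, it follows that
\begin{gather*}
f(x+\sigma y)=\mathrm{const}\cdot e^{-Ty}\tilde f(y),\qquad v(x+\sigma y)=\omega^2\tilde v(y),\\
m(x+\sigma y)=\sqrt N r+\gamma\sigma y+\omega\tilde m(y).
\end{gather*}
Apply Lemma~\ref{llt} to $(\tilde\xi,\tilde\eta)$ at $y=0$. At the point $x$, both $\sigma f'/f$ and $\sigma(fv)'/(fv)$ equal $-T+O(N^{-1/2})$, while
\[
v=\omega^2\big(1+O(N^{-1/2})\big),\qquad m'=\gamma+(\omega/\sigma)\,O(N^{-1/2}).
\]
Since $2|k|\omega\le E$, we obtain
\[
\Psi_k(x)-2k\gamma=-\frac E\sigma\Big[T+O\Big(\frac{1+|T|}{\sqrt N}\Big)\Big].
\]
By Lemma~\ref{tilt}(i), $|T|\ge c\min(|x|,\sqrt N)\ge cC_1/\sqrt N$. The error term is therefore at most $C|T|(C_1^{-1}+C_1^{-1/2})$, which is at most $|T|/2$ if $C_1$ is large. As $T$ has the sign of $x$, the claim follows.
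\end{proof}

The last lemma needs no convolution structure.

\begin{lemma}\label{uni}
Let $(S,U)$ be regular. If $(fv)'(x)\ge0$, then $(fv)(y)\le(fv)(x)$ for all $y\le x$.
\end{lemma}

\begin{proof}
For $\kappa\in\R$, let $L(y)=m(x)+\kappa(y-x)$ and
\[
G_\pm(y)=\int\big[(u-L(y))_\pm\big]^2\rho(y,u)\,du ,
\]
where $t_\pm=\max(\pm t,0)$. Both functions are positive and differentiable, and they are log-concave by (F1). Their sum is $fv+f(m-L)^2$. This is everywhere at least $fv$, and it has the same value and derivative as $fv$ at $x$.

The derivative $G_+'(x)$ is an affine function of $\kappa$, with slope $-2\int(u-m(x))_+\rho(x,u)\,du\ne0$. Choose $\kappa$ so that $G_+'(x)=0$. Then $G_-'(x)=(fv)'(x)\ge0$. By log-concavity, both $G_+$ and $G_-$ are non-decreasing on $(-\infty,x]$. Hence, for $y\le x$,
\[
(fv)(y)\le G_+(y)+G_-(y)\le G_+(x)+G_-(x)=(fv)(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

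By appending an independent coordinate, we may assume that $n\ge2$. Adding to $\bX$ an independent Gaussian vector with covariance $\varepsilon I$ makes it regular, and quasi-concavity is preserved in the pointwise limit $\varepsilon\to0$. So we may assume that $\bX$ is regular. Since $P$ is continuous, it suffices to prove quasi-concavity along segments whose endpoints have linearly independent weight vectors. For this, it is enough to show that the second derivative along such a segment is negative at every interior critical point.

Let $(\bl,a,b)$ be such a point, and let $(\bm\nu,a',b')$ be the direction of the segment. Then $(S,U)=(\langle\bl,\bZ\rangle,\langle\bm\nu,\bZ\rangle)$ is a sum of $N$ i.i.d.\ centered regular planar vectors. By Lemma~\ref{deriv}, the first derivative vanishes exactly when
\[
f(b)\big(m(b)-b'\big)=f(a)\big(m(a)-a'\big)=:k,
\]
and the second derivative is then $\Psi_k(b)-\Psi_k(a)$. We show that this is negative for every $k\in\R$. By~\eqref{inv}, we may assume that $(S,U)$ has the form~\eqref{sum} with $(\xi,\eta)$ isotropic; the ratio $|a|/b$ is unchanged. Take $N_0\ge\max(C_1,4C_1^2)$.

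If $\min(|a|,b)<C_1/\sqrt N$, then $\max(|a|,b)<RC_1/\sqrt N\le1/2$, and Lemma~\ref{psi}(i) gives the claim.

Otherwise Lemma~\ref{psi}(ii) applies at both endpoints. Marking the associated quantities with subscripts $a$ and $b$, we get
\[
\Psi_k(b)-\Psi_k(a)\le2|k|\,|\gamma_b-\gamma_a|-\tfrac12\sqrt N\big(|\tau_a|E_a+|\tau_b|E_b\big).
\]
Here $|s_a/s_b|=|a|/b\in[1/R,R]$. Lemma~\ref{tilt}(ii) and the inequality $2|k|\omega\le E$ now yield
\[
\Psi_k(b)-\Psi_k(a)\le\big(CR-\tfrac12\sqrt N\big)\big(|\tau_a|E_a+|\tau_b|E_b\big).
\]
This is negative provided that $N_0>4C^2$, and quasi-concavity follows.

Finally, $\|\cdot\|_{(p)}$ is finite, even, positively homogeneous, and positive away from the origin. Its unit ball is $\{\bl:P(\bl;-1,1)\ge p\}$, which is convex by the case $R=1$. Hence it is a norm. $\blacksquare$

\subsection{Proof of Corollary~\ref{gamma}}

Each $X_i$ is distributed as a sum of $N_0$ independent $Gamma(\alpha_i/N_0,\beta_i)$ r.v's. These are log-concave because $\alpha_i/N_0\ge1$, so Theorem~\ref{main} gives the norm property. In the i.i.d.\ case the norms are permutation invariant, hence Schur-convex. Thus $\bm\mu\prec\bl$ implies that every quantile of $D(\bm\mu)$ is at most the corresponding quantile of $D(\bl)$, which is the stated inequality.

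If $\bm\mu\prec_w\bl$, there is a vector $\bm\nu\prec\bl$ with $\bm\mu\le\bm\nu$ coordinatewise~\cite[5.A.9]{moa}. It therefore remains to show that $h\mapsto\|(\bl',h)\|_{(p)}$ is non-decreasing on $[0,\infty)$. Schur-convexity in dimension $n-1+j$ gives
\[
\|(\bl',h)\|_{(p)}\ge\|(\bl',h/j,\dots,h/j)\|_{(p)},
\]
where $h/j$ is repeated $j$ times. By the law of large numbers, the right side tends to $\|(\bl',0)\|_{(p)}$ as $j\to\infty$. A convex function on $[0,\infty)$ with its minimum at $0$ is non-decreasing. $\blacksquare$

\subsection{Proof of Theorem~\ref{one}}

Centering $\bX$ changes $q_p$ by a linear function. The quantiles of a log-concave law are unique, so they are continuous under the approximations used in the proof of Theorem~\ref{main}. By those reductions, Lemma~\ref{deriv} and~\eqref{inv}, it suffices to prove that $(fv)'(x)\le0$ at the $p$-quantile $x$ of $S$, where $(S,U)$ is given by~\eqref{sum} with $(\xi,\eta)$ regular and isotropic. Suppose instead that $(fv)'(x)>0$. We show that $p$ then lies below both thresholds.

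If $N\ge C_1$, Lemma~\ref{psi}(ii) with $k=0$ forces $x<C_1/\sqrt N$. The Berry--Esseen theorem then gives $p<1/2+K/\sqrt N$ for an absolute $K$. For $N<C_1$ the same inequality is trivial, once we take $K\ge\sqrt{C_1}$.

It remains to show that $\Pr(S>x)\ge c$. The density $\rho$ of $(S,U)$ is isotropic and log-concave, so (F3) applies to it. In particular $\Pr(S>0)\ge c$, and we may assume that $x>0$. By the lower bound in (F3),
\[
(fv)(0)=\int(u-m(0))^2\rho(0,u)\,du\ge c_0\int_{-c_0}^{c_0}u^2\,du .
\]
By Lemma~\ref{uni}, the Cauchy--Schwarz inequality and the upper bound in (F3),
\[
(fv)(0)\le(fv)(x)\le\int u^2\rho(x,u)\,du\le f(x)^{1/2}\Big(\int u^4\rho(x,u)\,du\Big)^{1/2}\le Cf(x)^{1/2}.
\]
Hence $f(x)\ge c$.

Since $N\ge2$, we can split the summands into two groups and write $f=f_1*f_2$, where $f_1$ and $f_2$ are log-concave densities with variances at least $1/3$. By (F2) and unimodality, $|f'|\le\|f_1\|_\infty\|f_2'\|_1\le\sqrt3\cdot2\sqrt3=6$. Therefore $1-p=\Pr(S>x)\ge f(x)^2/12\ge c$, and any $\delta_0$ smaller than this constant completes the proof. $\blacksquare$

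\end{document}
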